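# Sharp continuity requirement of a hybrid linesearch algorithm for monotone variational inequalities and fixed point problems in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid linesearch algorithm of Harbau and Ali assumes a jointly weakly continuous equilibrium bifunction. We ask how far this assumption can be relaxed. In a reflexive Banach space with a strongly convex Bregman function a weaker condition suffices, which for variational inequalities is norm continuity of the operator. Our main result is a converse for monotone hemicontinuous operators on a Hilbert space, with the quadratic Bregman function. Every point of norm discontinuity is a false limit of the algorithm for a suitable right-hand side, feasible set, starting point and nonexpansive mapping. Let $\omega$ be the oscillation of the operator at a point far enough inside a bounded feasible set, and let $\alpha$ be the Armijo parameter. Then every nonzero residual of norm below $\sqrt{\alpha/(2-\alpha)}\,\omega$ occurs at that point in some run. For bounded operators, no residual of norm above $\sqrt{(2+\alpha)/(2-\alpha)}\,\omega$ occurs. Both constants are optimal. We also construct a Gâteaux differentiable convex function whose gradient defeats the algorithm with no fixed point constraint.

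**Keywords:** Armijo linesearch, shrinking projection, equilibrium problem, hemicontinuous monotone operator, Bregman distance.

**2010 AMS Subject Classification:** 47H05, 47H09, 47J25.

## 1. Introduction

Throughout, $E$ is a real reflexive Banach space, $C\subset E$ is nonempty, closed and convex, and $\Delta\supset C$ is open and convex. Given $g:\Delta\times\Delta\to\mathbb R$ vanishing on the diagonal, the equilibrium problem [2] asks for $p\in C$ with $g(p,y)\ge0$ for all $y\in C$. We write $EP(g)$ for its solution set. For an operator $A$ and a right-hand side $b$, the choice

$$g(x,y)=\langle Ax-b,\,y-x\rangle \tag{1}$$

gives a variational inequality, whose solution set we denote by $VI(A-b,C)$.

Extragradient methods for these problems usually rest on a Lipschitz-type condition. Tran, Muu and Nguyen [12] removed it with an Armijo linesearch, of the kind used for variational inequalities by Iusem and Svaiter [8]. Vuong, Strodiot and Nguyen [13] combined this linesearch with a fixed point step and hybrid projections in Hilbert space, and Jouymandi and Moradlou [9] extended the scheme to Banach spaces. Harbau and Ali [6] treated Bregman distances and multivalued mappings, using shrinking projections [11]. The last three papers assume joint weak continuity:

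$$x_n\rightharpoonup x,\quad y_n\rightharpoonup y\quad\Longrightarrow\quad g(x_n,y_n)\to g(x,y).\tag{2}$$

This fails even when $A$ in (1) is the identity of an infinite-dimensional Hilbert space. For variational inequalities a common alternative is uniform continuity of $A$ on bounded sets, as in Iusem and Nasri [7].

The existence theory of monotone operators needs only hemicontinuity, and this makes (1) jointly norm continuous. Since hybrid iterates converge in norm, one might expect joint norm continuity to replace (2). The known examples of linesearch methods stalling at a kink, such as those of Wolfe [14] and of Asl and Overton [1], do not decide the question. They rely on a jump of the gradient along a line, which hemicontinuity excludes. We know of no earlier failure of these hybrid algorithms for a hemicontinuous monotone operator.

We prove three results about the algorithm of [6].

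- Under the hypotheses of Section 2, condition (2) can be weakened to one that, for (1), means norm continuity of $A$ (Theorem 3.2). This part adapts standard arguments.
- In Hilbert space, with the quadratic Bregman function, the algorithm fails on suitable data for *every* monotone hemicontinuous operator that is not norm continuous. The size of the failure is governed by the oscillation of the operator, with optimal constants (Theorem 3.4 and Corollary 4.1).
- In infinite-dimensional Hilbert space the failure also occurs for the gradient of a convex function, with no fixed point constraint (Theorem 4.2).

The negative results hold for every admissible choice of the parameters.

## 2. Preliminaries

For a differentiable convex function $f$, put $D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle$. The Bregman projection $P^f_Sx$ minimizes $D_f(\cdot,x)$ over $S$. We assume:

**(F)** $f:E\to\mathbb R$ is Fréchet differentiable and bounded on bounded sets, and $D_f(y,x)\ge\|y-x\|^2/(2c)$ for some $c>0$.

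Strong convexity is also assumed in [6, Remark 2]. Under (F), $\nabla f:E\to E^*$ is a norm continuous bijection with inverse $\nabla f^*$.

**Lemma 2.1** Let $p,x\in E$ and $\zeta\in E^*$.

(i) If $S$ is closed and convex and $p\in S$, then $D_f(p,P^f_Sx)+D_f(P^f_Sx,x)\le D_f(p,x)$.

(ii) $D_f(p,\nabla f^*(\nabla f(x)-\zeta))\le D_f(p,x)-\langle x-p,\zeta\rangle+\frac c2\|\zeta\|^2$.

(iii) If $\nabla f(v)=\sum\lambda_j\nabla f(a_j)$ is a finite convex combination, then $\sum\lambda_jD_f(p,a_j)=D_f(p,v)+\sum\lambda_jD_f(v,a_j)$.

**Proof.** Part (i) is standard [5]. For the others, write $D_f(p,x)=f(p)+f^*(\nabla f(x))-\langle p,\nabla f(x)\rangle$. Conjugating the inequality in (F) gives
$$f^*(\nabla f(x)-\zeta)\le f^*(\nabla f(x))-\langle x,\zeta\rangle+\tfrac c2\|\zeta\|^2,$$
which is (ii). In (iii), the difference $\sum\lambda_jD_f(p,a_j)-D_f(p,v)$ does not depend on $p$, so we may evaluate it at $p=v$. ■

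We use the following conditions on $g$.

- **(A1)** $g(x,x)=0$ for $x\in C$.
- **(A2)** $g(x,\cdot)$ is convex and continuous on $\Delta$ for $x\in C$.
- **(A3)** $g(y,p)\le0$ for $y\in C$ and $p\in EP(g)$.
- **(A4′)** If $x_n\to x$ in $C$ and $y_n\rightharpoonup y$ in $\Delta$, then $g(x_n,y_n)-g(x,y_n)\to0$.

Condition (2), which is (A4) of [6], implies (A4′). For (1), condition (A4′) is equivalent to norm continuity of $A$ on $C$. For the nontrivial direction, take $y_n=x_n+\rho h_n$ with $\rho$ small and unit vectors $h_n$ norming $Ax_n-Ax$, and pass to weakly convergent subsequences.

Let $T_1,\dots,T_N$ map $C$ to nonempty subsets of $C$. Put $F(T_i)=\{p:p\in T_ip\}$ and $\Omega=EP(g)\cap\bigcap_iF(T_i)$. We assume one of the following.

- **(T1)** Each $T_i$ has closed graph, and $D_f(p,s)\le D_f(p,x)$ whenever $p\in F(T_i)$ and $s\in T_ix$.
- **(T2)** $\Omega$ is bounded. Each $T_i$ is single-valued and its powers have a common Lipschitz constant. Moreover $D_f(p,T_i^nx)\le(1+k_{n,i})D_f(p,x)$ for $p\in F(T_i)$, where $0\le k_{n,i}\to0$.

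These are the settings of Algorithms 3 and 1 of [6]. The Lipschitz assumption is not listed in [6, Theorem 3.3], but its proof uses it, and in the form defined there it forces single-valuedness. Boundedness of $\Omega$ keeps the tolerance $\tau_n$ below finite.

An operator $A$ on a Hilbert space $H$ is *hemicontinuous* if $t\mapsto\langle A(x+ty),z\rangle$ is continuous for all $x,y,z$. Its *oscillation* at $u$ is
$$\omega_A(u)=\limsup_{x\to u}\|Ax-Au\|.$$

**Lemma 2.2** [15, Proposition 26.4], [10, Chapter III] A monotone hemicontinuous operator $A:H\to H$ is locally bounded and norm-to-weak continuous. If $C$ is bounded, then $VI(A-b,C)\neq\emptyset$ for every $b$.

For such an operator $\omega_A$ is finite, and the bifunction (1) is jointly norm continuous and satisfies (A1)–(A3).

The next construction is due to Kuiper; see [3].

**Lemma 2.3** Let $G$ be an even convex $C^1$ function with $G=0$ on $[-\frac12,\frac12]$ and $G(1)=1$. Then
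$$|s|_G=\inf\Big\{r>0:\sum_kG(s_k/r)\le1\Big\}$$
is an equivalent norm on $c_0$. It is nondecreasing in each $|s_k|$ and is $C^1$ away from $0$. It equals $s_n$ on the open set where $s_n>2\sup_{k\ne n}|s_k|$.

## 3. Main Results

We first recall the algorithm of [6].

**Algorithm 1**

**Step 0.** Fix $\alpha,\sigma,h,\bar\alpha,\eta,\mu\in(0,1)$ with $hc<2$. Take $\alpha_n\in(0,\bar\alpha)$, $\eta_n\in(\eta,1]$, and $\beta_{n,i}>\mu$ with $\sum_{i=0}^N\beta_{n,i}=1$.

**Step 1.** Choose $x_1\in C_1=C$.

**Step 2.** Put $y_n=\operatorname{argmin}_{y\in C}\{\eta_ng(x_n,y)+D_f(y,x_n)\}$.

**Step 3.** If $y_n=x_n$, put $z_n=x_n$. Otherwise take the least $m\ge0$ for which $z=x_n+\sigma^m(y_n-x_n)$ satisfies
$$g(z,x_n)-g(z,y_n)\ge\frac{\alpha}{\eta_n}D_f(y_n,x_n),\tag{3}$$
and put $z_n=z$ and $\sigma_n=\sigma^m$.

**Step 4.** Choose $w_n\in\partial_2g(z_n,x_n)$. Put $\gamma_n=hg(z_n,x_n)/\|w_n\|^2$, or $\gamma_n=0$ if $y_n=x_n$. Put $u_n=P_C^f\nabla f^*(\nabla f(x_n)-\gamma_nw_n)$.

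**Step 5.** Under (T1), choose $s_{n,i}\in T_iu_n$ and put $\tau_n=0$. Under (T2), put $s_{n,i}=T_i^nu_n$ and $\tau_n=(1-\alpha_n)\big(\sum_{i\ge1}\beta_{n,i}k_{n,i}\big)\sup_{q\in\Omega}D_f(q,x_n)$. With $s_{n,0}=u_n$, compute
$$v_n=\nabla f^*\Big(\alpha_n\nabla f(x_n)+(1-\alpha_n)\sum_{i=0}^N\beta_{n,i}\nabla f(s_{n,i})\Big),$$
$$C_{n+1}=\{q\in C_n:D_f(q,v_n)\le D_f(q,x_n)+\tau_n\},\qquad x_{n+1}=P^f_{C_{n+1}}x_1,$$
and return to Step 2.

Much of the convergence proof needs almost no continuity.

**Lemma 3.1** Assume (F), (A1)–(A3), (T1) or (T2), and $\Omega\ne\emptyset$. Suppose that $g(\cdot,y)$ is continuous on segments of $C$ for each $y\in C$. Then Algorithm 1 is well defined, $\gamma_n\|w_n\|\to0$, and $x_n$ converges in norm to some $u^*\in\bigcap_iF(T_i)$. Moreover $D_f(u^*,x_1)\le D_f(p,x_1)$ for all $p\in\Omega$.

**Proof.** Comparing $y_n$ with $x_n$ in Step 2 gives $-\eta_ng(x_n,y_n)\ge D_f(y_n,x_n)$. The left side of (3) tends to $-g(x_n,y_n)$ as $m\to\infty$, so the linesearch terminates.

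Let $y_n\neq x_n$. Convexity gives $0\le(1-\sigma_n)g(z_n,x_n)+\sigma_ng(z_n,y_n)$, and with (3) this yields
$$g(z_n,x_n)\ge\alpha\sigma_nD_f(y_n,x_n)>0.\tag{4}$$
Hence $w_n\ne0$. For $p\in\Omega$, (A3) gives $\langle x_n-p,w_n\rangle\ge g(z_n,x_n)=\gamma_n\|w_n\|^2/h$.

Put $c_0=1/h-c/2>0$. By Lemma 2.1(i) and (ii),
$$D_f(p,u_n)\le D_f(p,x_n)-c_0\gamma_n^2\|w_n\|^2.$$
This also holds when $y_n=x_n$. Lemma 2.1(iii) now gives
$$D_f(p,v_n)+(1-\alpha_n)\Big[c_0\gamma_n^2\|w_n\|^2+\sum_{i=0}^N\beta_{n,i}D_f(v_n,s_{n,i})\Big]\le D_f(p,x_n)+\tau_n.\tag{5}$$

Thus every $C_n$ contains $\Omega$. Each $C_n$ is closed and convex, since it is cut from $C$ by affine inequalities. For $m\ge n$,
$$D_f(x_m,x_n)\le D_f(x_m,x_1)-D_f(x_n,x_1),\qquad D_f(x_n,x_1)\le D_f(p,x_1).$$
So $x_n$ converges to some $u^*\in\bigcap_nC_n$, the last assertion of the lemma holds, and $\tau_n\to0$.

From $D_f(u^*,v_n)\le D_f(u^*,x_n)+\tau_n$ we get $v_n\to u^*$. Then (5) shows that $\gamma_n\|w_n\|\to0$ and that $s_{n,i}\to u^*$ for $0\le i\le N$. Under (T1), closedness gives $u^*\in T_iu^*$. Under (T2), the Lipschitz bound gives $T_i^nu^*\to u^*$, so $T_iu^*=\lim T_i^{n+1}u^*=u^*$. ■

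**Theorem 3.2** Assume (F), (A1)–(A3), (A4′), (T1) or (T2), and $\Omega\ne\emptyset$. Then $x_n\to P^f_\Omega x_1$ in norm.

**Proof.** By (A2) and (A4′), $g$ is jointly norm continuous on $C\times\Delta$. So Lemma 3.1 applies, and it remains to show that $u^*\in EP(g)$. Since $g$ is locally bounded on $C\times\Delta$, so is $\partial_2g$.

For $\xi_n\in\partial_2g(x_n,x_n)$ we have
$$\|y_n-x_n\|^2/(2c)\le-\eta_ng(x_n,y_n)\le\|\xi_n\|\,\|y_n-x_n\|.$$
Thus $y_n$ and $g(x_n,y_n)$ are bounded. Pass to a subsequence along which $\eta_n\to\eta_*>0$ and $y_n$ converges weakly.

Let $\Phi_n$ be the objective in Step 2. Let $y_*$ minimize $\Phi=\eta_*g(u^*,\cdot)+D_f(\cdot,u^*)$ over $C$. By (A4′) and continuity of $\nabla f$, we have $\Phi(y_n)-\Phi_n(y_n)\to0$. Also $\Phi_n(y_n)\le\Phi_n(y_*)\to\Phi(y_*)$. Strong convexity of $\Phi$ therefore gives $y_n\to y_*$ in norm.

Suppose $y_*\ne u^*$. As in Lemma 3.1, for some $m$ the test (3) holds strictly at $(u^*,y_*,\eta_*)$. By continuity, $\sigma_n\ge\sigma^m$ eventually. Along a further subsequence $\sigma_n$ is constant, so $z_n$ converges and $w_n$ is bounded. By (4), $\gamma_n\|w_n\|=hg(z_n,x_n)/\|w_n\|$ stays away from zero, contradicting Lemma 3.1.

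Hence $y_*=u^*$. For $y\in C$ and $t\downarrow0$,
$$0\le\Phi(u^*+t(y-u^*))\le t\eta_*g(u^*,y)+o(t),$$
so $g(u^*,y)\ge0$. ■

**From now on** $E=H$ is a Hilbert space, $f=\frac12\|\cdot\|^2$, and $g$ is given by (1) with $A:H\to H$ monotone and hemicontinuous. Then $w_n=Az_n-b$, and
$$\|u_n-x_n\|\le\gamma_n\|w_n\|\le\|x_n-z_n\|.\tag{6}$$
Put $d=Ax_n-b$. If $x_n-\eta_nd\in C$, this point is $y_n$. The trial points are then $z=x_n-td$ with $t=\eta_n\sigma^m$, and (3) becomes
$$\langle Az-b,d\rangle\ge\tfrac\alpha2\|d\|^2.\tag{7}$$
We use this specialization of (3). Formula (65) of [6] has $x_n-z_{n,m}$ where (3) gives $x_n-y_n$, which we take to be a misprint.

The next lemma shows that a nonexpansive mapping can steer the iterates through points at which the linesearch returns very short steps.

**Lemma 3.3** Let $0\in\operatorname{int}C$, let $0\ne p\in VI(A-b,C)$, and put $\nu=-p/\|p\|$. Suppose there is a constant $L$ with the following property. For every small $\kappa>0$ and every $r>0$ that is small enough depending on $\kappa$, there is a unit vector $e\perp\nu$ such that, at $x=r(\nu+\kappa e)$ and for every value of $\eta_n$, Step 3 returns a point $z$ with
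$$\|x-z\|\le L\kappa r.$$
Then there are $x_1\in C$ and a nonexpansive retraction $T:C\to C$ with $Tp=p$ such that Algorithm 1, with all $T_i=T$ and $\tau_n=0$, gives $x_n\to0$.

**Proof.** Put $\ell=(1-\bar\alpha)\mu$, $\delta=\ell/16$, and
$$\lambda_n=(1-\alpha_n)(1-\beta_{n,0})\in[\ell,1),\qquad\theta_n=\tfrac12(1+\delta)\lambda_n\in[\ell/2,3/4].$$
The constants in $O(\cdot)$ below depend only on $\ell$ and $L$. We choose $\kappa$ small in terms of these, and then $r_1$ small.

*The trajectory.* Put $r_{n+1}=(1-\theta_n)r_n$ and $x_n=r_n(\nu+\kappa e_n)$, with $e_n$ given by the hypothesis. Let $u_n$ be the output of Steps 2–4 at $x_n$. It does not depend on $T$, and (6) gives
$$u_n-x_n=O(\kappa r_n),\qquad u_n=r_n\nu+O(\kappa r_n).$$
Define
$$H_n=\{q:\langle x_1-x_{n+1},q-x_{n+1}\rangle\le0\}.$$
For $m>n+1$ and $\kappa\le\ell/4$,
$$\langle x_1-x_{n+1},x_m-x_{n+1}\rangle\le-(\ell/2)^2r_1r_{n+1}+4\kappa^2r_1r_{n+1}\le0.$$
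So $x_{n+1}$ lies in $C\cap H_1\cap\dots\cap H_n$. It is the projection of $x_1$ onto $H_n$, and hence onto this intersection.

*The required values of $T$.* Since $r_1-r_{n+1}\ge\ell r_1/2$, the outer unit normal of $H_n$ is $\nu_n=\nu+O(\kappa)$. Therefore
$$\langle x_n-x_{n+1},\nu_n\rangle=\theta_nr_n+O(\kappa r_n)>0.$$
Let $v_n$ be the reflection of $x_n$ in $\partial H_n$. Then
$$H_n=\{q:\|q-v_n\|\le\|q-x_n\|\},\qquad v_n-x_n=-2\theta_nr_n\nu+O(\kappa r_n).$$
Define $s_n$ by
$$v_n-x_n=(1-\alpha_n)\beta_{n,0}(u_n-x_n)+\lambda_n(s_n-x_n).$$
Step 5 produces this $v_n$ exactly when $T^nu_n=s_n$. Our choice of $\theta_n$ gives
$$s_n=-\delta r_n\nu+O(\kappa r_n).\tag{8}$$

*The mapping.* Let
$$Q=\{x:\|x-\langle x,\nu\rangle\nu\|\le-\langle x,\nu\rangle\},\qquad S=Q\cap C.$$
The set $S$ is closed and convex and contains $0$ and $p$. The polar of the cone $Q$ is $-Q$, so the metric projection $P_S$ vanishes on $-Q$.

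Let $B_n$ be the closed ball with centre $u_n$ and radius $R_n=\ell r_n/8$. For small $\kappa$ it lies in $(-Q)\setminus\{0\}$. These balls are pairwise disjoint, because for $m>n$
$$\langle u_n-u_m,\nu\rangle\ge\ell r_n/2-O(\kappa r_n)>R_n+R_m.$$
By (8), $s_n\in S$ and $\|s_n\|\le2\delta r_n=R_n$. Define
$$Tx=\begin{cases}\big(1-\|x-u_n\|/R_n\big)s_n,&x\in B_n,\\ P_Sx,&x\notin\bigcup_nB_n.\end{cases}$$
Both formulas give $0$ on $\partial B_n$, and each is nonexpansive. Given two points not in a common ball, split the segment between them where it leaves the balls containing its endpoints. This shows that $T$ is nonexpansive.

The range of $T$ lies in $S$, and $S$ meets no $B_n$. Hence $T$ is a retraction onto $S$, and $T^nu_n=Tu_n=s_n$. By induction the algorithm generates the prescribed sequence $x_n$, which tends to $0$. ■

We can now prove the main theorem. Put
$$K_-=\sqrt{\frac{\alpha}{2-\alpha}},\qquad K_+=\sqrt{\frac{2+\alpha}{2-\alpha}}.$$

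**Theorem 3.4** Let $A:H\to H$ be monotone and hemicontinuous, and let $u^*,b\in H$. Put $\omega=\omega_A(u^*)$ and $a=Au^*-b$. Let $C$ be bounded and contain a ball with centre $u^*$ and radius $R>\|a\|+\omega$. Fix any parameters as in Step 0.

(i) If $0<\|a\|<K_-\omega$, there are $x_1\in C$ and a nonexpansive retraction $T:C\to C$ such that, with all $T_i=T$, we have $\Omega\ne\emptyset$ but $x_n\to u^*\notin VI(A-b,C)$.

(ii) Suppose $A$ is bounded on $C$. If a run satisfying (T1) or (T2), with $\Omega\neq\emptyset$, converges to $u^*$, then $\|a\|\le K_+\omega$.

(iii) If $\dim H=\infty$, then $K_-$ cannot be increased in (i) and $K_+$ cannot be decreased in (ii), even for gradients of convex Lipschitz functions.

**Proof.** Translate so that $u^*=0$, and write $A_0x=Ax-A(0)$. By Lemma 2.2, $A_0x\rightharpoonup0$ as $x\to0$. Also $\|A_0x\|\le M:=\omega+1$ near $0$.

**(i)** Since $a\ne0$ and $0\in\operatorname{int}C$, the origin is not a solution. Lemma 2.2 provides a solution $p\ne0$. Put $\nu=-p/\|p\|$ and
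$$\varepsilon(\rho)=\sup_{\|x\|\le\rho}|\langle A_0x,\nu\rangle|,$$
so that $\varepsilon(\rho)\to0$ as $\rho\to0$. We verify the hypothesis of Lemma 3.3.

Choose $q_k\to0$ with $\|A_0q_k\|\to\omega$. Let $e^k$ be the normalized component of $A_0q_k$ orthogonal to $\nu$. Then $\langle A_0q_k,e^k\rangle\to\omega$.

Fix $\kappa\le1$ and a small $r$, and put $x=r(\nu+\kappa e^k)$. The inequality $\langle A_0x-A_0q_k,x-q_k\rangle\ge0$ gives
$$\langle A_0x,e^k\rangle\ge\langle A_0q_k,e^k\rangle-\frac{\varepsilon(2r)+|\langle A_0q_k,\nu\rangle|}{\kappa}-\frac{2M\|q_k\|}{\kappa r}.$$
Choosing $k=k(r)$ large, we obtain $\|A_0x\|\to\omega$ as $r\to0$. Hence $d=a+A_0x$ satisfies
$$\|d\|^2\to\|a\|^2+\omega^2,\qquad\langle a,d\rangle\to\|a\|^2.$$
For small $r$ the projection in Step 2 is therefore inactive. By (7), the accepted point $z$ satisfies
$$\langle A_0z,d\rangle\ge\tfrac\alpha2\|d\|^2-\langle a,d\rangle.$$
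The right side tends to $\frac\alpha2(\|a\|^2+\omega^2)-\|a\|^2$, which is positive because $\|a\|<K_-\omega$. So, with $\hat d=d/\|d\|$, there is $c_1>0$ independent of $\kappa$ such that $\langle A_0z,\hat d\rangle\ge c_1$ for all small $r$.

Put $\rho=\min\{\|x-z\|,r\}$ and $z'=x-\rho\hat d$. Monotonicity along the segment gives $\langle A_0z',\hat d\rangle\ge c_1$. Monotonicity between $z'$ and $0$ then gives
$$0\le\langle A_0z',z'\rangle\le r\varepsilon(3r)+M\kappa r-c_1\rho.$$
Once $\varepsilon(3r)\le M\kappa$, we get $\rho\le L\kappa r$ with $L=2M/c_1$. If $\kappa<1/L$, then $\rho<r$, so $\|x-z\|=\rho\le L\kappa r$. Lemma 3.3 now proves (i).

**(ii)** Put $j_n=A_0x_n$ and $d_n=a+j_n$. Then $j_n\rightharpoonup0$ and $\limsup\|j_n\|\le\omega$. In particular, the projection in Step 2 is eventually inactive. For $z=x_n-td_n$, as $n\to\infty$ and $t\to0$,
$$\langle Az-b,d_n\rangle-\tfrac\alpha2\|d_n\|^2=\big(1-\tfrac\alpha2\big)\|a\|^2+\langle A_0z,j_n\rangle-\tfrac\alpha2\|j_n\|^2+o(1).\tag{9}$$
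The lower limit is at least $(1-\frac\alpha2)\|a\|^2-(1+\frac\alpha2)\omega^2$.

If $\|a\|>K_+\omega$, this number is positive. Then some fixed $m$ passes (7) for all large $n$, and
$$\gamma_n\|w_n\|=\frac{h\langle w_n,x_n-z_n\rangle}{\|w_n\|}\ge\frac{h\eta\sigma^m\alpha\|d_n\|^2}{2\|w_n\|}.$$
Here $w_n$ is bounded and $\liminf\|d_n\|\ge\|a\|>0$. This contradicts Lemma 3.1.

**(iii)** Let $e_0,e_1,\dots$ be orthonormal. Let $\chi_k\ge0$ be convex $C^1$ functions with $\chi_k(0)=0$ and $|\chi_k'|\le1$. Define
$$\Phi(x)=\Big(\sum_{k\ge1}\chi_k(\langle x,e_k\rangle)^2\Big)^{1/2}.$$
This function is convex and $1$-Lipschitz. By dominated convergence it is Gâteaux differentiable. Its gradient is $0$ where $\Phi=0$, and is $\Phi^{-1}\sum_k\chi_k\chi_k'e_k$ elsewhere. Thus $A=\nabla\Phi$ is monotone and hemicontinuous. (Convex functions that are Gâteaux but not Fréchet differentiable are built from weakly null sequences in a similar way in [4].) In both examples below, $A(te_k)=e_k$ for $t\ge1/k$, so $\omega_A(0)=1$.

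First let $\chi_k'(t)$ be $kt$ truncated to $[0,1]$. Then $\langle Az,Ax\rangle\ge0$ for all $x,z$. The term $\langle A_0z,j_n\rangle$ in (9) is nonnegative, so the proof of (ii) gives $\|a\|\le K_-$ for every run converging to $0$. Hence $K_-$ cannot be increased.

Next let $\chi_k'(t)$ be $kt$ truncated to $[-1,1]$. Take $a=se_0$ with $0<s<K_+$, take $b=-a$, and let $C$ be the ball of radius $R>s+1$ about $0$. The point $p=-Re_0$ minimizes $\langle a,\cdot\rangle+\Phi$ over $C$. So it is a solution, and $\nu=e_0$.

At $x=r(e_0+\kappa e_k)$ with $k\ge1/(\kappa r)$ we have $d=a+e_k$. For $t\ge2\kappa r$ we have $A(x-td)=-e_k$. The test (7) then reads $s^2-1\ge\frac\alpha2(s^2+1)$, which is false since $s<K_+$. Therefore $\|x-z\|\le2\kappa r\|d\|\le4\kappa r$. By Lemma 3.3, some run with $\Omega\neq\emptyset$ converges to $0$. Hence $K_+$ cannot be decreased. ■

## 4. Application

Theorems 3.2 and 3.4(i) together identify the monotone hemicontinuous operators for which the algorithm is reliable.

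**Corollary 4.1** Let $A:H\to H$ be monotone and hemicontinuous, and fix the parameters. The following are equivalent.

(a) $A$ is norm continuous.

(b) For every $b\in H$, every nonempty bounded closed convex $C$, every $x_1\in C$ and all nonexpansive $T_i:C\to C$ with $\Omega\ne\emptyset$, Algorithm 1 with $\tau_n=0$ converges to $P_\Omega x_1$.

Theorem 3.4 uses a nontrivial mapping $T$. We now show that the linesearch can fail by itself, on a convex minimization problem.

**Theorem 4.2** Let $\dim H=\infty$, and fix any parameters as in Step 0. There are a convex, Lipschitz, Gâteaux differentiable function $\varphi:H\to\mathbb R$, a closed ball $C$ centred at $0$ and a point $x_1\in C$ with the following property. For $A=\nabla\varphi$, $b=0$, all $T_i=I$ and $\tau_n=0$, the problem has a unique solution, but $x_n\to0$ and $\|\nabla\varphi(0)\|=1$.

**Proof.** Put $\theta=h(1-\bar\alpha)/2$ and $\theta_n=h(1-\alpha_n)/2\in[\theta,\frac12)$. We take $C$ so large that the projections in Steps 2 and 4 are inactive. Step 5 then adds the cut
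$$\langle w_n,q-x_n\rangle\le-\theta_n\langle w_n,x_n-z_n\rangle.\tag{10}$$

*The constants.* Choose $\kappa>0$ with $1<\frac\alpha2(1+\kappa^2)<1+\theta$, and put $\rho=\theta/\kappa$. Then $\rho<1<\kappa$. Let $e_0,e_2,e_3,\dots$ be orthonormal. Put $\xi_1=e_0$, and for $n\ge2$ put
$$\varepsilon_n=2^{-n}\varepsilon,\qquad\xi_n=e_n+\varepsilon_ne_0,\qquad d_n=e_0+\kappa\xi_n,\qquad w_n=e_0+\rho\xi_n.$$
Fix $\varepsilon\in(0,1/(8\kappa))$ so small that, for all $n\ge2$,
$$\langle e_0,d_n\rangle<\tfrac\alpha2\|d_n\|^2<\langle w_n,d_n\rangle,\qquad\theta\langle w_n,d_n\rangle>\rho\langle\xi_n,d_n\rangle.\tag{11}$$
This is possible because at $\varepsilon=0$ these inequalities read $1<\frac\alpha2(1+\kappa^2)<1+\theta$ and $\theta(1+\theta)>\theta$.

*The function.* Put $t_1=\eta_1$ and $\lambda=2\theta_1\eta_1$. Let $\psi_1$ vanish on $(-\infty,0]$, with $\psi_1'(t)=\min\{t/\lambda,1\}$ for $t\ge0$. Given an integer $m_n\ge1$, where $n\ge2$, define
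$$t_n=\eta_n\sigma^{m_n},\qquad\delta_n=\theta_nt_n\langle w_n,d_n\rangle/\rho,$$
$$\zeta_n=\delta_n-t_n\langle\xi_n,d_n\rangle,\qquad\zeta_n'=\delta_n-\sigma^{-1}t_n\langle\xi_n,d_n\rangle.$$
By (11), $\max\{0,\zeta_n'\}<\zeta_n<\delta_n$. Choose a convex $C^1$ function $\psi_n$ with
$$\psi_n=0\ \text{ on }(-\infty,\max\{0,\zeta_n'\}],\qquad\psi_n'(\zeta_n)=\rho,\qquad\psi_n'=\kappa\ \text{ on }[\delta_n,\infty).$$
Select the integers $m_n$ successively, so large that
$$t_n<t_{n-1},\qquad\delta_n<\varepsilon_nt_{n-1},\qquad\kappa\delta_n<\lambda/8,\qquad\delta_n(\varepsilon_n+1/\rho)\le2^{-n}\lambda,$$
$$2\kappa\delta_n<\psi_k(\delta_k)\quad(2\le k<n).$$
With the norm of Lemma 2.3, define
$$\Psi(x)=\big(\psi_k(\langle\xi_k,x\rangle)\big)_{k\ge1},\qquad\varphi(x)=\langle e_0,x\rangle+|\Psi(x)|_G.$$

Since $\xi_k\rightharpoonup0$ and $0\le\psi_k'\le\kappa$, the map $\Psi:H\to c_0$ is Lipschitz and Gâteaux differentiable. Its coordinates are convex and nonnegative, and its derivative vanishes wherever $\Psi=0$. Hence $\varphi$ is convex, Lipschitz and Gâteaux differentiable, with $\nabla\varphi=e_0$ wherever $\Psi=0$. Wherever $\Psi_n>2\sup_{k\ne n}\Psi_k$, we have
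$$\nabla\varphi(x)=e_0+\psi_n'(\langle\xi_n,x\rangle)\,\xi_n.$$
On a ball of radius $R$ about $0$, the unique minimizer of $\varphi$ is $-Re_0$.

*The run.* We claim that the algorithm generates
$$x_1=\lambda e_0+\sum_{k\ge2}\delta_ke_k,\qquad x_n=\sum_{k\ge n}\delta_ke_k\quad(n\ge2).$$

At $x_1$ we have $\Psi_1=\lambda/2$, while $\Psi_k\le\kappa(\delta_k+\varepsilon_k\lambda)<\lambda/4$ for $k\ge2$. So $Ax_1=2e_0$. The point $y_1=x_1-2\eta_1e_0$ satisfies $\langle e_0,y_1\rangle<-t_1$, and hence $\langle\xi_k,y_1\rangle<0$ for all $k$. Thus $Ay_1=e_0$, and (7) holds with $m=0$. The cut (10) is $\langle e_0,q\rangle\le0$, and the projection of $x_1$ onto it is $x_2$.

Let $n\ge2$. At $x_n$ we have $\Psi_k=0$ for $k<n$ and $2\Psi_k<\Psi_n$ for $k>n$. So $Ax_n=d_n$. For $t\ge t_n$ and $k\ne n$ we have $\langle\xi_k,x_n-td_n\rangle<0$. For $k>n$ this follows from $\delta_k<\varepsilon_kt_n$. Consequently
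$$A(x_n-td_n)=e_0\quad(t\ge t_n/\sigma),\qquad A(x_n-t_nd_n)=w_n.$$
By (11), the linesearch returns $m_n$. Since $\langle w_n,x_n\rangle=\rho\delta_n=\theta_nt_n\langle w_n,d_n\rangle$, the cut (10) is $\langle w_n,q\rangle\le0$.

The point $x_{n+1}$ is orthogonal to $e_0,w_2,\dots,w_n$, and
$$x_1-x_{n+1}=\Big(\lambda-\sum_{k=2}^n\delta_k(\varepsilon_k+1/\rho)\Big)e_0+\sum_{k=2}^n\frac{\delta_k}{\rho}\,w_k.$$
All coefficients are nonnegative, so $x_{n+1}$ is the projection of $x_1$ onto $C_{n+1}$. This proves the claim. By (6), any radius $R>\sup_n\|x_n\|+\sup_n\|Ax_n\|$ keeps the projections inactive. Finally, $x_n\to0$ and $\nabla\varphi(0)=e_0$. ■

**Remark 1** These results relate to earlier work as follows.

(1) Theorem 3.2 replaces (A4) by (A4′) in [6, Theorem 3.3 and Corollary 4.2], under the hypotheses that the proof there uses. For variational inequalities it needs neither weak continuity nor uniform continuity on bounded sets.

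(2) The bifunction in Theorem 4.2 is monotone and jointly norm continuous. So (A4) of [6] cannot be replaced by joint norm continuity. For the same $\varphi$, the bifunction $\varphi(y)-\varphi(x)$ satisfies (A4′), and the algorithm converges for it. The failure thus depends on how the problem is presented to the linesearch.

(3) The negative results are proved in Hilbert space with $f=\frac12\|\cdot\|^2$. We do not know whether Corollary 4.1 holds for every pair $(E,f)$ satisfying (F), or whether it remains true when only $T_i=I$ is allowed.

## References

[1] A. Asl, M. L. Overton, Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions, Optim. Methods Softw. 35 (2020), 223–242.

[2] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123–145.

[3] R. Bonic, J. Frampton, Smooth functions on Banach manifolds, J. Math. Mech. 15 (1966), 877–898.

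[4] J. M. Borwein, M. Fabian, On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability, Canad. J. Math. 45 (1993), 1121–1134.

[5] D. Butnariu, E. Resmerita, Bregman distances, totally convex functions, and a method for solving operator equations in Banach spaces, Abstr. Appl. Anal. (2006), 84919.

[6] M. H. Harbau, B. Ali, Hybrid linesearch algorithm for pseudomonotone equilibrium problem and fixed points of Bregman quasi asymptotically nonexpansive multivalued mappings, J. Linear Topol. Algebra 10 (2021), 153–177.

[7] A. N. Iusem, M. Nasri, Korpelevich's method for variational inequality problems in Banach spaces, J. Global Optim. 50 (2011), 59–76.

[8] A. N. Iusem, B. F. Svaiter, A variant of Korpelevich's method for variational inequalities with a new search strategy, Optimization 42 (1997), 309–321.

[9] Z. Jouymandi, F. Moradlou, Extragradient and linesearch algorithms for solving equilibrium problems and fixed point problems in Banach spaces, arXiv:1606.01615.

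[10] D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, Academic Press, New York, 1980.

[11] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276–286.

[12] D. Q. Tran, L. D. Muu, V. H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization 57 (2008), 749–776.

[13] P. T. Vuong, J. J. Strodiot, V. H. Nguyen, Extragradient methods and linesearch algorithms for solving Ky Fan inequalities and fixed point problems, J. Optim. Theory Appl. 155 (2012), 605–627.

[14] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, Math. Programming Stud. 3 (1975), 145–173.

[15] E. Zeidler, Nonlinear Functional Analysis and Its Applications II/B, Springer, New York, 1990.
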